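# Accuracy and Resolution Limits of Covariance Sampling for Massive-MIMO Radar

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fast MUSIC reads only a few columns of the $M\times M$ sample covariance matrix. We ask how much statistical information this gives up, and whether another choice of entries does better. We assume $N\ge 2M$ Gaussian snapshots and known noise power. Our main theorem is a finite-sample bound on the Fisher information collected by any algorithm that reads entries adaptively. It has three consequences for uniform linear arrays. First, for well-separated targets, the Cramér–Rao bound (CRB) of any algorithm reading $Mp$ entries is matched, within $O(\log M)$, by a suitable random set of at most $2p+1$ columns on average. Second, let $N\ge M\log M$, and consider $K$ well-separated uncorrelated targets with per-antenna signal-to-noise ratio $\rho$. Coming within $1+\epsilon$ of the full CRB takes on the order of $M\min\{M,K+1/(\epsilon\rho)\}$ entries, up to a logarithmic factor on $K$. Third, let $N\ge M\log M$, $2\le K\le p$, and let $K/M$ be small. The resolution limit for $K$ targets in a known sector is then of order $(\rho^2NMp)^{-1/(4K-4)}$ beamwidths, whenever this is below a small constant. Thus column sampling can preserve accuracy, but for fixed $K$ no algorithm reading $o(M^2)$ entries preserves super-resolution.

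**Index Terms**—Massive MIMO radar, fast MUSIC, Nyström method, Cramér–Rao bound, super-resolution, adaptive queries, Wishart matrix.

## I. INTRODUCTION

Cascaded millimeter-wave radars now have hundreds of virtual antennas. A large aperture serves two purposes: it locates isolated targets accurately, and it separates targets that lie within one beam. Subspace methods such as MUSIC [2] do both from the $M\times M$ sample covariance matrix $S$, but decomposing this matrix is expensive when decisions must be made in real time.

Li, Wang, Zhang, Cao and Zhao [1] proposed running MUSIC on a Nyström approximation built from $p\ll M$ columns of $S$. They bounded the resulting drop in the pseudo-spectrum, and in simulations they observed the same mean square error as exact MUSIC. This raises a question that goes beyond one algorithm. How many entries of $S$ must be read to retain the accuracy and the resolution of the whole array?

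Earlier work treats neighboring questions.

- Large-sample analyses exist for particular estimators that use a fixed block of $S$, including the propagator [5] and instrumental-variable methods [6]. Arcolano and Wolfe [7] analyze the Nyström covariance estimator for Gaussian data.
- Information bounds are known when the snapshots are compressed or antennas are removed [8]–[10].
- The entry complexity of low-rank approximation is known for worst-case positive semidefinite matrices [11], [12]. Those results concern matrix norms, and not the statistical information in a sample covariance matrix.

Two difficulties stand in the way of a general answer.

- The entries of $S$ share their noise. A strong target contaminates every entry, yet its effect can be cancelled. A model with independent noise in each entry therefore gives the wrong answer.
- An algorithm can choose each entry after seeing the previous ones. Adaptive matrix-vector queries leave behind a smaller Wishart matrix [13], but single entries do not. Even fixed patterns of Wishart entries have an intricate joint law [14].

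Our contributions, for Gaussian snapshots with $N\ge2M$ and known noise power, are as follows.

- We bound the Fisher information of every adaptive entry-sampling algorithm (Theorem 1). Apart from a finite-sample term, an antenna contributes only through the part of the signal that can be predicted from the antennas it has been correlated with. The bound does not use array geometry and has no dependence on the condition number of the covariance.
- We deduce that whole columns are nearly the best entries to read, scene by scene (Theorem 4). For well-separated targets the loss is $O(\log M)$, whatever their number and their positive definite covariance.
- For well-separated uncorrelated targets of equal power and $N\ge M\log M$, we find how many entries are needed to approach the CRB, up to one logarithm (Theorem 5). A small correction of the algorithm in [1] attains this accuracy as $N\to\infty$ (Theorem 3).
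- We find the tradeoff between the number of entries and the resolution within a known sector (Theorem 6). For $N\ge M\log M$ and at least $K$ columns, the two sides match up to absolute constants.

Sections II and III give the notation and the model. Section IV describes two algorithms, Section V states the bounds, and Section VI concludes. All proofs are in the Appendix.

## II. NOTATION

TABLE I. MAIN SYMBOLS.

| Notation | Definition |
|---|---|
| $M,\ N,\ K$ | numbers of antennas, snapshots and targets |
| $R,\ S$ | true and sample covariance matrices |
| $p$ | budget: at most $Mp$ entries are read, $1\le p\le M$ |
| $\mathcal N_i$ | indices $j$ for which $S_{ij}$ has been read |
| $\varphi(d)$ | $1+d\log(eM/d)$, with $\varphi(0)=1$ |
| $L_p$ | $1+(M/N)\log(eM/p)$ |

The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Note that $L_p\le3$ when $N\ge M\log M$.

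We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $[M]=\{0,\dots,M-1\}$. The matrix $A_{\mathcal J}$ consists of the rows of $A$ indexed by $\mathcal J$, and $E_{\mathcal J}$ consists of the corresponding columns of the identity.

For Hermitian $X$, let $\tilde X=R^{-1/2}XR^{-1/2}$. Let $\Pi_A$ and $\Pi_{\mathcal J}$ be the orthogonal projectors onto the ranges of $A$ and $R^{1/2}E_{\mathcal J}$. For any projector, $\Pi^\perp=I-\Pi$.

## III. SYSTEM MODEL

### A. Array Signals

We use the standard stochastic model [4]. The columns of $Y\in\mathbb C^{M\times N}$ are independent copies of
$$y=Ax+w,\qquad x\sim\mathcal{CN}(0,P),\quad w\sim\mathcal{CN}(0,\sigma^2I),$$
with $x$ and $w$ independent. Thus $R=APA^H+\sigma^2I$ and $S=YY^H/N$.

The columns of $A$ are $a_k=a(\theta_k)$, where $a(\theta)_m=e^{\mathrm j(m-(M-1)/2)\theta}$. The spatial frequencies $\theta_k$ are distinct modulo $2\pi$. The matrix $P\succ0$ is unknown and $\sigma^2$ is known. Throughout,
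$$M\ge16,\qquad N\ge2M,\qquad K\le M/4 .$$

A scene is *well separated* if its frequencies are at least $32\pi/M$ apart on the circle. We have not optimized this constant.

Let $\dot A=[a'(\theta_1),\dots,a'(\theta_K)]$ and $D=\Pi_A^\perp\dot A=[d_1,\dots,d_K]$. Define
$$\Gamma(\mathcal J)=PA_{\mathcal J}^HR_{\mathcal J\mathcal J}^{-1}A_{\mathcal J}P,\qquad \Gamma_*=\Gamma([M]).$$
This is the covariance of $\mathbb E[x\mid y_{\mathcal J}]$. It increases with $\mathcal J$ and is at most $P$.

### B. Entry-Sampling Algorithms

An *entry-sampling algorithm* reads entries of $S$ exactly, one at a time. It chooses each position, and when to stop, as a measurable function of an independent random seed and the previous answers. Reading $S_{ij}$ also reveals $S_{ji}$. Its computation is unrestricted.

The *transcript* $T$ consists of the seed, the positions and the answers. With budget $p$ we have $\sum_i|\mathcal N_i|\le2Mp$. Since $\varphi$ is increasing and concave on $[0,M]$,
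$$\sum_i\varphi(|\mathcal N_i|)\le3Mp\log(eM/p).\tag{1}$$

### C. Accuracy and Resolution

If $R$ moves with derivative $\Delta$, the score of the data is $s_\Delta=N\operatorname{tr}\big(R^{-1}\Delta R^{-1}(S-R)\big)$. Its variance is $N\|\tilde\Delta\|_F^2$. The Fisher information of the transcript is
$$\mathcal F_T(\Delta)=\mathbb E\big[(\mathbb E[s_\Delta\mid T])^2\big].$$

Let the frequencies move in direction $v\in\mathbb R^K$, and put $V=\operatorname{diag}(v)$. Then
$$\Delta=\dot AVPA^H+APV\dot A^H+A\dot PA^H.\tag{2}$$
Define $J_T$ by $v^\top J_Tv=\min_{\dot P}\mathcal F_T(\Delta)$, where $\dot P$ ranges over Hermitian matrices. The CRB for the frequencies is $J_T^{-1}$, taken to be infinite when $J_T$ is singular.

One choice of $\dot P$ turns (2) into
$$\Delta_v=H_v+H_v^H,\qquad H_v=DVPA^H.\tag{3}$$
This choice is the minimizer when all of $S$ is read. It gives the classical information matrix $J_*$ [4]:
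$$v^\top J_*v=\frac{2N}{\sigma^2}\,q_{[M]}(v),\qquad q_{\mathcal J}(v)=\operatorname{tr}\big(DV\Gamma(\mathcal J)VD^H\big).\tag{4}$$
We measure the loss of accuracy by the *inflation* $\mathcal E(T)=\operatorname{tr}J_T^{-1}/\operatorname{tr}J_*^{-1}$.

For resolution, fix $K\ge2$, $\rho>0$ and $\delta\in(0,1]$, and consider two hypotheses.

- $\mathcal H_0$: there are at most $K-1$ targets, with any frequencies and any covariance.
- $\mathcal H_1$: there are $K$ targets in the sector $[0,K/M]$, pairwise at least $\delta/M$ apart, and $P\succeq\rho\sigma^2I$.

An algorithm *resolves* $\delta$ if it decides correctly with probability at least $0.9$ for every such scene.

## IV. COLUMN-BASED ALGORITHMS

### A. Fast MUSIC with Noise Subtraction

Algorithm 1 is the Nyström algorithm of [1], except that the noise power is subtracted from the sampled columns. This makes their expectation lie in the range of $A$. The subspace step costs $O(M|\mathcal I|^2)$.

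**Algorithm 1** Frequency estimation.

1. Read the columns of $S$ indexed by $\mathcal I$.
2. Compute the top $K$ left singular vectors $\hat U$ of $(S-\sigma^2I)E_{\mathcal I}S_{\mathcal I\mathcal I}^{-1/2}$.
3. Locate the peaks of $\|(I-\hat U\hat U^H)a(\theta)\|^{-2}$.

### B. A Rank Test

Algorithm 2 is a rank test in the spirit of Anderson [16]. It reads at most $p$ columns and costs $O(Mp+K^3)$.

**Algorithm 2** Resolution test, for $p\ge K$.

1. Set $b=\lfloor M/K\rfloor$ and $b'=\min\{\lfloor p/K\rfloor,\lfloor b/2\rfloor\}$. Take $K$ consecutive blocks of $b$ antennas.
2. Let the $K$ columns of $U_1$ be the unit-norm indicators of the first $b'$ antennas of each block. Define $U_2$ likewise from the other $b-b'$ antennas.
3. Form $C_1=U_1^HSU_1$ and $C_2=U_2^HSU_1$.
4. Declare $\mathcal H_1$ if $N\lambda_{\min}(C_2C_1^{-1}C_2^H)>10K\sigma^2$.

## V. PERFORMANCE BOUNDS

### A. Overview of the Results

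Theorem 1 limits what any set of entries can reveal. Theorems 2 and 3 show what columns do reveal. Both sides are governed by the same function $\Gamma$, and Theorem 4 compares them directly. Theorems 5 and 6 give the resulting laws for accuracy and resolution.

### B. Upper Bound on the Information in Entries

The following theorem holds for a general Gaussian covariance model.

**Theorem 1.** *Let $R\succeq\sigma^2I$ be any covariance matrix, with $M\ge16$ and $N\ge2M$. Let $\Delta=H+H^H$ with $\operatorname{rank}H\le M/2$, and put $\gamma_i(\mathcal J)=H_{i\mathcal J}R_{\mathcal J\mathcal J}^{-1}H_{i\mathcal J}^H$. Every entry-sampling algorithm satisfies*
$$\mathcal F_T(\Delta)\le\frac{C}{\sigma^2}\sum_{i\in[M]}\mathbb E\Big[N\gamma_i(\mathcal N_i)+\varphi(|\mathcal N_i|)\,\gamma_i([M])\Big].$$

**Corollary 1.** *Let $R_0,R_1\succeq\sigma^2I$ and $\operatorname{rank}(R_1-R_0)\le M/2$. With budget $p$, the total variation distance between the two laws of the transcript is at most*
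$$C\sqrt{NMpL_p}\;\max_{i,j}|(R_1-R_0)_{ij}|\,/\,\sigma^2 .$$

### C. Lower Bounds on the Information in Columns

For a fixed set of columns $\mathcal I$, write $\mathcal F_{\mathcal I}$ and $J_{\mathcal I}$, and let
$$\lambda_{\mathcal I}=\lambda_{\min}\big(P^{1/2}A_{\mathcal I}^HA_{\mathcal I}P^{1/2}\big)/\sigma^2 .$$
Identity (5) below is a direct consequence of the classical partition theorem for Wishart matrices [17].

**Theorem 2.** *For every scene and every $\mathcal I$ of size $p$,*
$$\mathcal F_{\mathcal I}(\Delta)=N\|\tilde\Delta\|_F^2-(N-p)\|\Pi_{\mathcal I}^\perp\tilde\Delta\Pi_{\mathcal I}^\perp\|_F^2,\tag{5}$$
$$v^\top J_{\mathcal I}v\ge\sigma^{-2}\big[(N-p)\,q_{\mathcal I}(v)+2p\,q_{[M]}(v)\big],\tag{6}$$
$$J_{\mathcal I}\succeq\Big(1-\frac{2}{1+\lambda_{\mathcal I}}\Big)J_* .\tag{7}$$

The next result uses the first-order method of [3], [6].

**Theorem 3.** *Fix a scene and a set $\mathcal I$ with $\lambda_{\mathcal I}>0$, and let $N\to\infty$. Algorithm 1 has a peak $\hat\theta_k$ for which $\sqrt N(\hat\theta_k-\theta_k)$ is asymptotically centered normal. The limiting variance is at most $1+2/\lambda_{\mathcal I}$ times that of exact MUSIC. If $P$ is diagonal, it is also at most $(1+2/\lambda_{\mathcal I})\,N(J_*^{-1})_{kk}$.*

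### D. Near-Optimality of Columns

**Theorem 4.** *Fix a scene and an algorithm with budget $p$. There is a random set of columns, independent of the data and of expected size at most $2p+1$, whose information matrix $J_{\rm col}$ has the following properties.*

*(a) If the scene is well separated, then $(J_{\rm col}^{-1})_{kk}\le C\log M\,(J_T^{-1})_{kk}$ for every $k$.*

*(b) For any scene, $J_T\preceq C\nu\log M\,J_{\rm col}$, where $\nu=M\max_i(DD^\dagger)_{ii}$.*

The law of the column set is obtained from the algorithm. It may depend on the scene if the algorithm is adaptive, but not otherwise.

### E. Bounds for Accuracy

**Theorem 5.** *Let the scene be well separated with $P=\rho\sigma^2I$, and put*
$$p_*=\frac{M(1+K\rho)}{1+M\rho}\asymp\min\{M,\ K+1/\rho\}.$$

*(a) Every algorithm with budget $p$ has $\mathcal E(T)\ge c\,p_*/(pL_p)$.*

*(b) Every algorithm with budget $p\le cM$ has $\mathcal E(T)\ge1+c/(1+p\rho)$.*

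*(c) Reading a uniformly random set of $p$ columns gives $\mathcal E(T)\le2+8p_*/p$ and*
$$J_T\succeq\big(1-Ke^{-p/(16K)}-8/(p\rho)\big)J_* .$$

*Consequently, if $N\ge M\log M$ and $0<\epsilon\le1$, the least integer budget $p_\epsilon$ that permits $\mathcal E(T)\le1+\epsilon$ satisfies*
$$c\min\Big\{M,\ K+\frac1{\epsilon\rho}\Big\}\le p_\epsilon\le C\min\Big\{M,\ K\log\frac{2K}{\epsilon}+\frac1{\epsilon\rho}\Big\}.$$

At 0 dB we have $p_*\asymp K$, which is consistent with the small values of $p$ used in [1]. For weaker targets, the required budget grows like $1/\rho$ however the entries are chosen.

### F. Bounds for Resolution

**Theorem 6.** *Let $2\le K\le cM$ and $\delta\in(0,1]$.*

*(a) If an algorithm with budget $p$ resolves $\delta$, then $\delta\ge c\,(\rho^2NMpL_p)^{-1/(4K-4)}$.*

*(b) If $p\ge K$ and $\delta\ge C(\rho^2NMp)^{-1/(4K-4)}$, then Algorithm 2 resolves $\delta$.*

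The case $p=M$ gives the resolution of the full matrix. In the super-resolution regime, a budget $p$ worsens it by a factor of at least $c\,(M/(pL_p))^{1/(4K-4)}$. For fixed $K$ this factor diverges as $p/M\to0$. Unlike the loss in accuracy, it does not shrink as the SNR grows.

## VI. CONCLUSION

We bounded the information that adaptive entry sampling can extract from a sample covariance matrix. Under the stated conditions, the columns used by fast MUSIC are a nearly optimal choice. A few of them retain the accuracy of the array for strong, well-separated targets. For a fixed number of close targets, retaining its resolution requires a constant fraction of the matrix.

The lower bounds concern algorithms whose input is $S$, and they do not restrict direct processing of $Y$. The finite-sample accuracy statements concern the CRB, while the guarantee for Algorithm 1 is asymptotic. The case $N<2M$ and the removal of the logarithms remain open.

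## APPENDIX

### A. Analysis of Adaptive Sampling

We use standard bounds for nets, Gaussian matrices and sub-exponential sums [18].

**Lemma 1.** *Let $G$ be an $n\times m$ standard complex Gaussian matrix with $n\ge3m/2$. Then $\Pr\{\sigma_{\min}^2(G)<n/x\}\le(C/x)^{n/6}$ for all $x>0$.*

*Proof.* We may assume that $x$ is large. Put $\varepsilon=x^{-1/2}$ and $t=\varepsilon^{-1/4}$. Then $\Pr\{\|G\|>t\sqrt n\}\le2e^{-ct^2n}\le(C\varepsilon^{1/3})^n$.

Outside this event, $\sigma_{\min}(G)<\varepsilon\sqrt n$ implies $\|Gu\|^2\le4\varepsilon^2n$ at some point $u$ of an $(\varepsilon/t)$-net of the unit sphere. The net has at most $(3t/\varepsilon)^{2m}$ points. Since $\|Gu\|^2$ is Gamma$(n)$, each point has probability at most $(4e\varepsilon^2)^n$. The product is at most $C^n\varepsilon^{2n-5m/2}\le(C\varepsilon^{1/3})^n$. ∎

Let $W$ be complex Wishart with $n\ge M+3$ degrees of freedom and scale $R'\succ0$. Its density on the positive definite cone is $f\propto\det(W)^{n-M}e^{-\operatorname{tr}(R'^{-1}W)}$. For Hermitian $X,X'$ define
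$$\xi(X)=-\partial_X\log f(W),$$
$$h(X,X')=-\partial_X\partial_{X'}\log f(W)=(n-M)\operatorname{tr}(W^{-1}XW^{-1}X').$$
The next lemma is an integration by parts in the unread coordinates, reminiscent of the Itô isometry.

**Lemma 2.** *Let $T$ be the transcript of an entry-sampling algorithm applied to $W$. Let $X_T$ be a Hermitian matrix that depends only on the set of read positions and vanishes at those positions. For every fixed Hermitian $X$,*
$$\mathbb E[\xi(X_T)\mid T]=0,\qquad \mathbb E\,\xi(X_T)^2=\mathbb E\,h(X_T,X_T),\tag{8}$$
$$\mathbb E[\xi(X_T)\operatorname{tr}(XW)]=\mathbb E\operatorname{tr}(XX_T),\tag{9}$$
$$\mathbb E\big[(\mathbb E[\xi(X)\mid T])^2\big]\le\mathbb E\,h(X-X_T,X-X_T).\tag{10}$$

*Proof.* Fix the seed. The event that the algorithm reads exactly a given list of positions depends only on the entries at those positions. Hence, given $T$, the unread coordinates have density proportional to $f$ with the read coordinates held fixed. On this affine subspace, $X_T$ is a constant tangent direction.

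Extended by zero, $f$ is twice continuously differentiable, and it decays exponentially together with these derivatives. Therefore $\partial_{X_T}g$ integrates to zero over the subspace when $g$ is $f$, $\operatorname{tr}(XW)f$, $\partial_Xf$ or $\partial_{X_T}f$. Also
$$\partial_X\partial_{X'}f/f=\xi(X)\xi(X')-h(X,X').$$
These facts give (8), (9), and $\mathbb E[\xi(X_T)\xi(X)]=\mathbb E\,h(X_T,X)$. All terms are integrable because $\mathbb E\|W^{-1}\|^2<\infty$.

The algorithm that reads nothing gives $\mathbb E\,\xi(X)^2=\mathbb E\,h(X,X)$. Expanding the square, we obtain
$$\mathbb E\,\xi(X-X_T)^2=\mathbb E\,h(X-X_T,X-X_T).$$
Since $\mathbb E[\xi(X)\mid T]=\mathbb E[\xi(X-X_T)\mid T]$, Jensen's inequality gives (10). ∎

### B. Analysis of the Steering Matrix

**Lemma 3.** *In a well-separated scene, every row of $D$ has norm at most $M\sqrt K$, and*
$$\tfrac M2I\preceq A^HA\preceq2MI,\qquad \tfrac{M^3}{24}I\preceq D^HD\preceq\tfrac{M^3}2I .$$
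*In particular, $q_{\mathcal J}(v)\asymp M^3\sum_kv_k^2\,\Gamma(\mathcal J)_{kk}$.*

*Proof.* For frequencies at least $2\pi/\beta$ apart, the Montgomery–Vaughan inequality [19] gives $\|A_{\mathcal J}^HA_{\mathcal J}-|\mathcal J|I\|\le\beta$ for every interval $\mathcal J$. Here $\beta=M/16$, which bounds $A^HA$.

Let $X=\operatorname{diag}(m-(M-1)/2)$, so that $\dot A=\mathrm jXA$. Write $X$ and $X^2$ as integrals of signed indicators of their level sets. Each level uses at most two intervals, so
$$\|A^HXA\|\le\beta M,\qquad \Big\|A^HX^2A-\tfrac{M(M^2-1)}{12}I\Big\|\le\tfrac{\beta M^2}2 .$$
It follows that
$$D^HD=A^HX^2A-A^HXA(A^HA)^{-1}A^HXA\succeq\Big(\tfrac{M^3-M}{12}-\tfrac{M^3}{32}-\tfrac{M^3}{240}\Big)I\succeq\tfrac{M^3}{24}I .$$
The upper bound follows from $\|X\|\le M/2$. Finally, a row of $D=\dot A-A(A^HA)^{-1}A^H\dot A$ has norm at most $\sqrt K(M/2+M/15)$. ∎

### C. Proof of Theorem 1

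*Step 1: turning a change of covariance into a shift.* Let $G=HR^{-1/2}$, with rows $g_i$ and rank $r$, and let $\Pi_0=G^\dagger G$. Then $\gamma_i(\mathcal J)=\|g_i\Pi_{\mathcal J}\|^2$.

Take independent $M\times N$ matrices $Z'$ and $Z''$ whose columns are i.i.d. $\mathcal{CN}(0,I-\Pi_0/2)$ and $\mathcal{CN}(0,\Pi_0/2)$ respectively. Put
$$Z=Z'+Z'',\qquad Y_t=R^{1/2}Z+2tGZ''.$$
The columns of $Y_t$ are Gaussian with covariance $R+t\Delta+O(t^2)$. This family therefore has score $s_\Delta$ at $t=0$.

Let $\Psi=Z''^\dagger Z''$, an $N\times N$ projector of rank $r$. Then
$$Y_tY_t^H=Y_t\Psi Y_t^H+W,\qquad W=R^{1/2}Z'\Psi^\perp Z'^HR^{1/2}.$$
The first term is a function of $\mathcal G=(Z'',Z'\Psi)$. The matrix $W$ does not depend on $t$ and is independent of $\mathcal G$. It is Wishart with $n=N-r\ge3N/4\ge3M/2$ degrees of freedom and scale at least $R/2$.

The derivative of $Y_tY_t^H$ at $t=0$ is the $\mathcal G$-measurable matrix
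$$X=\hat GR^{1/2}+R^{1/2}\hat G^H,\qquad \hat G=2GZ''Z^H .$$
Let $\xi$ and $h$ refer to $W$. For a smooth compactly supported function $\phi$, differentiation in $t$ and integration by parts in $W$ give
$$\mathbb E[\phi(NS)s_\Delta]=\mathbb E[\partial_X\phi(NS)]=\mathbb E[\phi(NS)\xi(X)].$$
Hence $s_\Delta=\mathbb E[\xi(X)\mid S]$, and by Jensen's inequality
$$\mathcal F_T(\Delta)\le\mathbb E\big[(\mathbb E[\xi(X)\mid T,\mathcal G])^2\big].\tag{11}$$

*Step 2: shortening the shift row by row.* Let $\hat g_i$ be the rows of $\hat G$, and let $F$ have rows $\hat g_i\Pi_{\mathcal N_i}$. For $j\in\mathcal N_i$, the projector $\Pi_{\mathcal N_i}$ fixes $R^{1/2}e_j$. Therefore
$$X'=FR^{1/2}+R^{1/2}F^H$$
agrees with $X$ at every read position. Moreover, $\|\tilde X'\|_F\le2\|R^{-1/2}F\|_F\le2\|F\|_F/\sigma$.

Put $\kappa=N\|R^{1/2}W^{-1}R^{1/2}\|$, so that $h(X',X')\le\kappa^2\|\tilde X'\|_F^2/N$. Given $\mathcal G$, the algorithm is an entry-sampling algorithm for $W$. Apply (10) conditionally, with $X_T=X-X'$. Together with (11), this gives
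$$\mathcal F_T(\Delta)\le\frac4{N\sigma^2}\sum_i\mathbb E\big[\kappa^2\|\hat g_i\Pi_{\mathcal N_i}\|^2\big].\tag{12}$$

*Step 3: concentration.* For a fixed unit vector $z$, the scalar $(\hat g_i-Ng_i)z$ is a sum of $N$ independent centered variables of sub-exponential norm at most $C\|g_i\|$. By Bernstein's inequality, its modulus exceeds $C\|g_i\|(\sqrt{Nu}+u)$ with probability at most $4e^{-u}$.

There are at most $e^{\varphi(d)}$ sets $\mathcal J$ of size $d$. For each of them, the unit sphere in the range of $\Pi_{\mathcal J}$ has a $\frac12$-net of at most $25^d$ points. Replace $u$ by $6\varphi(d)+u$ and take a union bound over net points, sets and $d$. Using $d\le\varphi(d)\le N$, we obtain, with probability at least $1-e^{-u}$,
$$\|(\hat g_i-Ng_i)\Pi_{\mathcal J}\|^2\le CN\|g_i\|^2\big(\varphi(|\mathcal J|)+u+u^2\big)\quad\text{for all }\mathcal J .$$
Integrate over $u$ and use $\varphi\ge1$. For every random set $\mathcal J$, however it depends on the data,
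$$\mathbb E\|\hat g_i\Pi_{\mathcal J}\|^2\le CN\,\mathbb E\big[N\gamma_i(\mathcal J)+\varphi(|\mathcal J|)\gamma_i([M])\big].\tag{13}$$

By Lemma 1 and $n\ge24$, there is an absolute constant $C_0$ with $\mathbb E[\kappa^2;\kappa>C_0]\le Ce^{-cN}$. On $\{\kappa\le C_0\}$, use (13) in (12).

On $\{\kappa>C_0\}$, drop the projector and use the independence of $\kappa$ and $\hat g_i$. By (13) with $\mathcal J=[M]$, this event contributes at most $Ce^{-cN}N^2\|g_i\|^2\le CN\gamma_i([M])$ to the $i$-th expectation. This is absorbed because $\varphi\ge1$. ∎

*Proof of Corollary 1.* Put $\Delta=R_1-R_0$ and $m_\Delta=\max_{i,j}|\Delta_{ij}|$. Apply Theorem 1 at $R_t=R_0+t\Delta\succeq\sigma^2I$, for $t\in[0,1]$, with $H=\Delta/2$. Then $\gamma_i(\mathcal J)\le|\mathcal J|m_\Delta^2/\sigma^2$, and (1) gives
$$\mathcal F_T(\Delta)\le CNMpL_p\,m_\Delta^2/\sigma^4 .$$
The probability of any event determined by $T$ has derivative in $t$ of modulus at most $\mathcal F_T(\Delta)^{1/2}$. Integrate over $t$. ∎

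### D. Proof of Theorem 2

Let $Z=R^{-1/2}Y$, $\Pi=\Pi_{\mathcal I}$ and $\Psi=(\Pi Z)^\dagger\Pi Z$. At the true $R$, the sampled columns are equivalent to $ZZ^H\Pi$. We have
$$ZZ^H=ZZ^H\Pi\,(\Pi ZZ^H\Pi)^\dagger\,\Pi ZZ^H+\Pi^\perp Z\Psi^\perp Z^H\Pi^\perp .$$
The first term is known from the columns. The second is independent of them, and is standard Wishart on the range of $\Pi^\perp$ with $N-p$ degrees of freedom. The conditional variance of $s_\Delta=\operatorname{tr}(\tilde\Delta(ZZ^H-NI))$ is therefore $(N-p)\|\Pi^\perp\tilde\Delta\Pi^\perp\|_F^2$. This proves (5).

Let $B=R^{-1/2}AP$. It has the same range as $A$, and $B^H\Pi_{\mathcal J}B=\Gamma(\mathcal J)$. For $\Delta$ in (2) with any $\dot P$,
$$\Pi_A^\perp\tilde\Delta=\sigma^{-1}DVB^H,\qquad \Pi_A^\perp\tilde\Delta\Pi_A^\perp=0 .$$
Thus $\|\tilde\Delta\|_F^2\ge2q_{[M]}(v)/\sigma^2$ and $\|\tilde\Delta\Pi\|_F^2\ge q_{\mathcal I}(v)/\sigma^2$. The right side of (5) is at least $p\|\tilde\Delta\|_F^2+(N-p)\|\tilde\Delta\Pi\|_F^2$, which proves (6).

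Next,
$$\Gamma(\mathcal I)=P-\big(P^{-1}+\sigma^{-2}A_{\mathcal I}^HA_{\mathcal I}\big)^{-1}\succeq\frac{\lambda_{\mathcal I}}{1+\lambda_{\mathcal I}}P .\tag{14}$$
Since $P\succeq\Gamma_*=B^HB$, this gives $\|\Pi^\perp\Pi_A\|^2\le1/(1+\lambda_{\mathcal I})$. The orthogonal decomposition $\tilde\Delta=\Pi_A\tilde\Delta+\Pi_A^\perp\tilde\Delta\Pi_A$ then yields
$$\|\Pi^\perp\tilde\Delta\Pi^\perp\|_F^2\le\frac{2\|\tilde\Delta\|_F^2}{1+\lambda_{\mathcal I}} .$$
Insert this in (5) and minimize over $\dot P$ to get (7). If the factor in (7) is negative, there is nothing to prove. ∎

### E. Proof of Theorem 3

At $S=R$, the matrix in step 2 of Algorithm 1 equals $A\Phi$, where $\Phi=PA_{\mathcal I}^HR_{\mathcal I\mathcal I}^{-1/2}$ and $\Phi\Phi^H=\Gamma(\mathcal I)\succ0$. It has rank $K$, so $\hat U\hat U^H$ is a smooth function of $S$ near $R$.

We have $(A\Phi)^\dagger a_k=\Phi^H\Gamma(\mathcal I)^{-1}e_k$. To first order in $S-R$, it follows that
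$$(\hat U\hat U^H-\Pi_A)a_k=\Pi_A^\perp(S-R)u,\qquad u=E_{\mathcal I}R_{\mathcal I\mathcal I}^{-1/2}\Phi^H\Gamma(\mathcal I)^{-1}e_k .$$
The confluent Vandermonde matrix $[A,a'(\theta_k)]$ has full column rank, so $d_k\ne0$. The implicit function theorem now gives a peak with
$$\hat\theta_k-\theta_k=\operatorname{Re}\big(d_k^H(S-R)u\big)/\|d_k\|^2+O(\|S-R\|^2).$$
By the central limit theorem and $Rd_k=\sigma^2d_k$, the limiting variance is
$$\frac{\sigma^2\|d_k\|^2\,u^HRu+\sigma^4\operatorname{Re}\big((d_k^Hu)^2\big)}{2\|d_k\|^4}.\tag{15}$$

Since $PA^Hu=e_k$, we have
$$u^HRu=(\Gamma(\mathcal I)^{-1})_{kk}=(P^{-1})_{kk}+\sigma^2\|u\|^2 .$$
By (14), $\sigma^2\|u\|^2\le(P^{-1})_{kk}/\lambda_{\mathcal I}$. Using $|d_k^Hu|\le\|d_k\|\|u\|$, we see that (15) lies between $V_k$ and $(1+2/\lambda_{\mathcal I})V_k$, where
$$V_k=\sigma^2(P^{-1})_{kk}/(2\|d_k\|^2).$$
Near $S=R$, exact MUSIC is the case $\mathcal I=[M]$, so its variance is at least $V_k$. For diagonal $P$, (4) and $\Gamma_*\preceq P$ give $N(J_*^{-1})_{kk}\ge N/(J_*)_{kk}\ge V_k$. ∎

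### F. Proof of Theorem 4

Run the algorithm on an independent copy of the data. Choose $i\in[M]$ uniformly and set $\mathcal I=\mathcal N_i\cup\{i\}$. Then $\mathbb E|\mathcal I|\le2p+1$ and $\varphi(|\mathcal N_i|)\le C|\mathcal I|\log M$. Averaging (6), and using $N-|\mathcal I|\ge N/2$, gives
$$v^\top J_{\rm col}v\ge\frac1{2\sigma^2}\mathbb E\big[Nq_{\mathcal I}(v)+|\mathcal I|\,q_{[M]}(v)\big].\tag{16}$$

*(a)* Apply Theorem 1 with $H=a'(\theta_k)e_k^\top PA^H$. Then $\gamma_i(\mathcal J)\le M^2\Gamma(\mathcal J)_{kk}$, so
$$(J_T)_{kk}\le\frac{CM^2}{\sigma^2}\sum_i\mathbb E\big[N\Gamma(\mathcal N_i)_{kk}+\varphi(|\mathcal N_i|)(\Gamma_*)_{kk}\big].\tag{17}$$
By Lemma 3 and the monotonicity of $\Gamma$, (16) and (17) give
$$J_{\rm col}\succeq\frac{c}{\log M}\operatorname{diag}\big((J_T)_{11},\dots,(J_T)_{KK}\big).$$
Invert this inequality and use $1/(J_T)_{kk}\le(J_T^{-1})_{kk}$.

*(b)* Apply Theorem 1 with $H_v$ from (3). The $i$-th row $D_i$ of $D$ satisfies $D_i^HD_i\preceq(DD^\dagger)_{ii}D^HD$. Hence $\gamma_i(\mathcal J)\le(\nu/M)\,q_{\mathcal J}(v)$. Comparison with (16) finishes the proof. ∎

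### G. Proof of Theorem 5

Normalize $\sigma=1$. Then $\Gamma_*=\rho^2A^HA(I+\rho A^HA)^{-1}$. By Lemma 3, all eigenvalues of $J_*$ are comparable, and
$$\eta:=\frac{\operatorname{tr}J_*}{N}\asymp\frac{K\rho^2M^4}{1+M\rho}.\tag{18}$$

*(a)* The $|\mathcal J|$ eigenvalues $x_l$ of $\rho A_{\mathcal J}A_{\mathcal J}^H$ have average $K\rho$. By concavity,
$$\operatorname{tr}\Gamma(\mathcal J)=\rho\sum_l\frac{x_l}{1+x_l}\le\frac{|\mathcal J|K\rho^2}{1+K\rho}.$$
Sum (17) over $k$ and use (1):
$$\operatorname{tr}J_T\le\frac{CNM^3pL_pK\rho^2}{1+K\rho}\le\frac{CpL_p}{p_*}\operatorname{tr}J_* .$$
The claim follows from $\operatorname{tr}J_T^{-1}\ge K^2/\operatorname{tr}J_T$ and $\operatorname{tr}J_*^{-1}\le CK^2/\operatorname{tr}J_*$.

*(b)* Let $\Delta_k=\rho(d_ka_k^H+a_kd_k^H)$ be the direction (3) for $v=e_k$, and let $s_k$ be its score. Let $\Lambda$ be the expected conditional covariance of $(s_1,\dots,s_K)$ given $T$. Then $J_T\preceq J_*-\Lambda$ and $\sum_k\|\tilde\Delta_k\|_F^2=\eta$.

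Write $\Delta_k=X_k+X_k'$, where $X_k'$ is the restriction of $\Delta_k$ to the read positions. Lemma 3 and (18) give, for every transcript,
$$\sum_k\|X'_k\|_F^2\le4\rho^2\sum_i|\mathcal N_i|\,\|D_i\|^2\le C\eta\,\frac{p(1+M\rho)}{M}.$$
They also give
$$\sum_k\|R^{-1}\Delta_kR^{-1}\|_F^2=2\rho^2\sum_k\|d_k\|^2\|R^{-1}a_k\|^2\le\frac{C\eta}{1+M\rho}.$$
For $p\le cM$, the Cauchy–Schwarz inequality and $R\succeq I$ now imply
$$\sum_k\operatorname{tr}(R^{-1}\Delta_kR^{-1}X_k)\ge\eta\big(1-C\sqrt{p/M}\big)\ge\frac\eta2,\qquad \sum_k\|\tilde X_k\|_F^2\le C\eta(1+p\rho).$$

Apply Lemma 2 to $W=NS$. By (8) and (9),
$$\sum_k\mathbb E\big[\xi(X_k)(s_k-\mathbb E[s_k\mid T])\big]\ge\eta/2 .$$
Lemma 1 gives $\mathbb E\|NR^{1/2}W^{-1}R^{1/2}\|^2\le C$, so (8) yields $\sum_k\mathbb E\,\xi(X_k)^2\le C\eta(1+p\rho)/N$. Another use of Cauchy–Schwarz gives
$$\operatorname{tr}\Lambda\ge\frac{cN\eta}{1+p\rho}.$$
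If $J_T$ is nonsingular, then $J_T^{-1}\succeq J_*^{-1}+J_*^{-1}\Lambda J_*^{-1}$. Take traces and use that the eigenvalues of $J_*$ are of order $N\eta/K$.

*(c)* For a uniform set $\mathcal I$ of size $p$, consider the estimate $\hat x=(M/p)A^\dagger E_{\mathcal I}y_{\mathcal I}$. Put $\alpha=\frac{M(p-1)}{p(M-1)}\in[0,1]$. Averaging over both $y$ and $\mathcal I$ gives $\mathbb E\,\hat xx^H=\rho I$ and
$$\mathbb E\,\hat x\hat x^H=A^\dagger\big[\alpha R+(M/p-\alpha)(1+K\rho)I\big]A^{\dagger H}\preceq\beta I,\qquad \beta=\rho+\frac{2(1+K\rho)}p .$$
The error covariance of the conditional mean is at most that of $(\rho/\beta)\hat x$. Thus $\mathbb E\,\Gamma(\mathcal I)\succeq(\rho^2/\beta)I$.

Also $\Gamma_*\preceq\frac{2M\rho^2}{1+2M\rho}I$, so $\mathbb E\,\Gamma(\mathcal I)\succeq\Gamma_*/(1+4p_*/p)$. Averaging (6) gives $J_T\succeq J_*/(2+8p_*/p)$.

For the second claim we use the matrix Chernoff bound for sampling without replacement [20]. A sum of sampled $K\times K$ positive semidefinite matrices of norm at most $B_0$, with expectation at least $\mu I$, is at least $(\mu/2)I$ except with probability $Ke^{-\mu/(8B_0)}$. Apply it to $A_{\mathcal I}^HA_{\mathcal I}$ with $B_0=K$ and $\mu=p/2$. Then $\lambda_{\mathcal I}\ge p\rho/4$ except with probability $Ke^{-p/(16K)}$. Now average (7).

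*The bounds on $p_\epsilon$.* The upper bound follows from (c), or from reading every column. Part (a) gives $p_\epsilon\ge c\min\{M,K+1/\rho\}$, which is the lower bound when $\epsilon$ exceeds a small constant. For smaller $\epsilon$, part (b) adds $p_\epsilon\ge c\min\{M,1/(\epsilon\rho)\}$. ∎

### H. Proof of Theorem 6

*(a)* We use the finite-difference configuration familiar from super-resolution lower bounds, as in [15]. For $l=0,\dots,2K-2$, assign the power $\rho\sigma^2\binom{2K-2}{l}$ to the frequency $l\delta/(2M)$.

The even indices form an uncorrelated scene in $\mathcal H_1$, and the odd indices form one in $\mathcal H_0$. The difference of their covariances has rank at most $2K-1$, and
$$|(R_1-R_0)_{mm'}|=\rho\sigma^2\big|1-e^{\mathrm j(m-m')\delta/(2M)}\big|^{2K-2}\le\rho\sigma^2(\delta/2)^{2K-2}.$$
A successful test requires total variation distance at least $0.8$. Corollary 1 gives the claim.

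*(b)* Put $Y_1=U_1^HY$ and $Y_2=U_2^HY$. Let $O$ be an $N\times K$ orthonormal basis of the range of $Y_1^H$. The test statistic equals $\sigma_{\min}^2(Y_2O)$.

Under $\mathcal H_0$, some unit vector $z$ satisfies $z^HU_2^HA=0$. The supports of $U_1$ and $U_2$ are disjoint, so $z^HY_2$ is pure noise independent of $Y_1$. Thus $\mathbb E\|z^HY_2O\|^2=K\sigma^2$. By Markov's inequality, the false-alarm probability is at most $0.1$.

Under $\mathcal H_1$, order the frequencies and put $z_k=e^{\mathrm jb\theta_k}$. Each $U_i^HA$ is the Vandermonde matrix $\mathsf V=(z_k^{\,l})_{0\le l<K}$ times a diagonal matrix. Since $0\le b\theta_k\le1$, the squared moduli of the diagonal entries are at least $b'/4\ge p/(24K)$ for $i=1$. For $i=2$ they are at least $(b-b')/4\ge M/(24K)$.

We have $|z_k-z_l|\ge|k-l|\delta/(4K)$ and $(k-1)!\,(K-k)!\ge(K/2e)^{K-1}$. Hence
$$\prod_{l\ne k}|z_k-z_l|\ge(\delta/8e)^{K-1}.$$
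The rows of $\mathsf V^{-1}$ are the coefficients of the Lagrange polynomials, so $\|\mathsf V^{-1}\|\le\sqrt K(16e/\delta)^{K-1}$. With $B_i=U_i^HAP^{1/2}/\sigma$, we conclude that
$$\sigma_{\min}^2(B_1)\ge p\tau,\qquad \sigma_{\min}^2(B_2)\ge M\tau,\qquad \tau=\frac{\rho\,(\delta/16e)^{2K-2}}{24K^2}.$$

The whitened matrices $Z_i=\sigma^{-1}(I+B_iB_i^H)^{-1/2}Y_i$ are standard Gaussian. Their columns have cross-covariance
$$\Xi=(I+B_2B_2^H)^{-1/2}B_2B_1^H(I+B_1B_1^H)^{-1/2}.$$
All factors are $K\times K$, so $\sigma_{\min}^2(\Xi)\ge\frac14\min\{1,p\tau\}\min\{1,M\tau\}$.

Write $Z_2=\Xi Z_1+Z_3$, where $Z_3$ is independent of $Z_1$ and has i.i.d. Gaussian columns of covariance at most $I$. By Lemma 1 and the Gaussian norm bound, with probability at least $0.9$ both $\sigma_{\min}(Z_1O)\ge c\sqrt N$ and $\|Z_3O\|\le C\sqrt K$. On this event,
$$\sigma_{\min}(Y_2O)/\sigma\ge\sigma_{\min}(Z_2O)\ge c\sqrt N\,\sigma_{\min}(\Xi)-C\sqrt K .$$
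The test therefore succeeds if
$$\min\{1,p\tau\}\min\{1,M\tau\}\ge C_1K/N\tag{19}$$
for a suitable absolute constant $C_1\ge1$.

Since $(24C_1K^3)^{1/(2K-2)}$ is bounded for $K\ge2$, the hypothesis on $\delta$ gives $\tau\ge C_1K/\sqrt{NMp}$. The left side of (19) equals $Mp\tau^2$, $p\tau$ or $1$. In the first case (19) is immediate. In the second it follows from $N\ge M$, and in the third from $K\le cM$. ∎
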